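# The Price of Batching in Adaptive Seed Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for the fewest seeds, in expectation, that activate $\eta$ users of a network when each cascade is observed before the next seed is chosen. To save time, practical policies commit $b$ seeds per round. Tang et al. (SIGMOD 2019) left open how many extra seeds this costs.

We answer this question for the independent cascade model with full-adoption feedback. Let $\mathrm{OPT}$ and $\mathrm{OPT}_b$ be the optimal sequential and batched costs, and let $\lambda=\eta/\mathrm{OPT}$. Whenever $\mathrm{OPT}/b$ and $\lambda$ exceed a constant depending on $\varepsilon$,
$$\mathrm{OPT}_b\le(1+\varepsilon)\,b\,\bigl(1-\lambda^{-1/b}\bigr)\,\mathrm{OPT}.$$
For every $b$, the bound is asymptotically attained when, in addition, $\lambda$ is at least a large enough power of $\mathrm{OPT}/b$. In the worst case, therefore, batches much smaller than $\ln\lambda$ save almost no rounds, and much larger batches multiply the number of seeds by about $\ln\lambda$, even with unlimited computation.

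The tight networks can have superpolynomial size. For each fixed $b$, however, we also give $n$-node networks with $\mathrm{OPT}\ge n^{\Omega(1)}$ on which batching saves at most an $\varepsilon$ fraction of the rounds. Finally, a polynomial-time batched greedy policy uses at most $(1+\varepsilon)(1+\ln\lambda)(\mathrm{OPT}+O_\varepsilon(b))$ seeds in expectation on every network.

## 1 Introduction

A viral marketing campaign gives free samples to a few *seed* users and relies on them to influence others. When the campaign has a target of $\eta$ users, the natural goal is to reach it with as few seeds as possible [13]. In the adaptive version of this problem [18], the advertiser watches each cascade before choosing the next seed, so the target is always met. The drawback is time, since every seed needs its own round of observation.

Tang et al. [17] therefore select $b$ seeds per round. Their guarantee is relative to the best policy with the same batch size. They point out that the gap between this benchmark and the best sequential policy is unknown, and that bounds for independent items do not apply to cascades. Later work on adaptive covering [10] bounds the gap by a logarithmic factor plus a term that grows with the network. That factor comes from a greedy analysis. It leaves open whether a better batched policy could be almost as economical as the sequential optimum.

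In this paper, we show that this is impossible in general, and we find the worst-case loss. It is governed by
$$g(b,\lambda)=b\,\bigl(1-\lambda^{-1/b}\bigr),\qquad \lambda=\eta/\mathrm{OPT}.$$
This function is close to $b$ for $b\ll\ln\lambda$ and close to $\ln\lambda$ for $b\gg\ln\lambda$. A ratio of $b$ means that the batched campaign takes as many rounds as the sequential one.

Our contributions, all for the independent cascade model with full-adoption feedback, are as follows.

- **An upper bound for all networks.** If $\mathrm{OPT}/b$ and $\lambda$ are large enough, then $\mathrm{OPT}_b\le(1+\varepsilon)g(b,\lambda)\,\mathrm{OPT}$ (Theorem 3.1).
- **A matching lower bound.** The factor $g(b,\lambda)$ is asymptotically exact when $\lambda$ is also at least a large power of $\mathrm{OPT}/b$ (Theorem 3.7). For all $b\le\eta$, the worst value of $\mathrm{OPT}_b/\max\{\mathrm{OPT},b\}$ is $\Theta(\min\{b,1+\ln(\eta/b)\})$ (Corollary 4.2).
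- **An efficient policy.** Batched greedy selection uses at most $(1+\varepsilon)(1+\ln\lambda)(\mathrm{OPT}+O_\varepsilon(b))$ seeds in expectation (Theorem 4.1). Here the benchmark is the sequential optimum, and the bound does not depend on $n$.
- **No speedup in long campaigns.** For each fixed $b$, there are networks of size polynomial in $\mathrm{OPT}$ on which every batched policy needs $(1-\varepsilon)\mathrm{OPT}$ rounds in expectation (Theorem 4.3).

## 2 Preliminaries

This section defines the problem and reviews the known bounds. Table 1 lists the main notation.

**Table 1: Frequently used notation.**

| Notation | Description |
|---|---|
| $G=(V,E)$, $n$ | the network and its number of nodes |
| $\eta$, $b$ | the threshold and the batch size |
| $A$, $\eta_A$ | the active set and its shortfall $\max\{\eta-\lvert A\rvert,0\}$ |
| $\Delta_A(S)$ | the expected truncated spread of $S$ in state $A$ |
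| $\mathrm{OPT}(A)$ | the optimal sequential cost from state $A$ |
| $\mathrm{OPT}$, $\mathrm{OPT}_b$ | the optimal sequential and batched costs |
| $\lambda$ | the ratio $\eta/\mathrm{OPT}\ge1$ |

### 2.1 Influence Propagation and Realization

In the independent cascade model [15], each directed edge $e$ is *live* with probability $p(e)$ and *blocked* otherwise, independently. The outcome is a *realization*. Seeding $S$ activates $\mathrm{Reach}(S)$, the set of nodes reachable from $S$ by live edges. Every node can be seeded, and every active node counts toward the integer threshold $\eta\le n$.

After each round, the policy sees the status of every edge whose tail is active. We call the active set $A$ the *state*. Given the feedback, all edges from $A$ to $V\setminus A$ are blocked. The edges with tails outside $A$ remain independent with their original probabilities. Thus the residual graph $G-A$ with threshold $\eta_A$ is again an instance.

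### 2.2 Batched Seed Minimization

**Definition 2.1.** A *$b$-batched policy* selects at most $b$ seeds per round and pays $b$ per round, until at least $\eta$ nodes are active. The least expected payment is $\mathrm{OPT}_b$, and $\mathrm{OPT}=\mathrm{OPT}_1$.

For a policy that fills its batches, as in [17], the payment is the number of seeds. Policies may be randomized and computationally unbounded. Clearly
$$\max\{\mathrm{OPT},b\}\le\mathrm{OPT}_b\le b\cdot\mathrm{OPT}.$$

### 2.3 Truncated Influence Spread

The *gain* of a round is the decrease in the shortfall. Following [17], let $\Delta_A(S)$ be the expected gain of seeding $S\subseteq V\setminus A$ in state $A$. It is the expected spread of $S$ in $G-A$, with each outcome capped at $\eta_A$. We write $\Delta=\Delta_\emptyset$.

**Lemma 2.2.**¹ For every state $A$:

(a) $\Delta_A$ is monotone and submodular, and $\Delta_{A'}(S)\le\Delta_A(S)$ for $A'\supseteq A$ and $S\subseteq V\setminus A'$.

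(b) If $\eta_A>0$, then $\eta_A\le\mathrm{OPT}(A)\cdot\max_v\Delta_A(\{v\})$.

(c) If a batch leads from $A$ to $A'$, then $\mathbb E[\mathrm{OPT}(A')]\le\mathrm{OPT}(A)$. If the batch contains the first seed of an optimal sequential policy for $A$, then $\mathbb E[\mathrm{OPT}(A')]\le\mathrm{OPT}(A)-1$.

¹ All proofs are in Appendix B.

### 2.4 Existing Solutions

For $b=1$, greedy selection has ratio $(\ln\eta+1)^2$ [12], later improved to $4(1+\ln\eta)$ [7]. For general $b$, the algorithm ASTI-$b$ of [17] is within $O(\log^2\eta)$ of $\mathrm{OPT}_b$.

Esfandiari, Karbasi and Mirrokni [10] compare directly with $\mathrm{OPT}$. Their policy uses $O(\log(n\eta))\cdot\mathrm{OPT}$ seeds in $O(\log n\log(n\eta))$ rounds of unrestricted size. Splitting these rounds gives
$$\mathrm{OPT}_b=O\bigl(\mathrm{OPT}\log(n\eta)+b\log n\log(n\eta)\bigr).$$

For covering a value $Q$ with independent items in $r$ rounds, the gap is known to lie between $\Omega(Q^{1/r}/r^3)$ [1] and $O(Q^{1/r}\log Q)$ [11]. That lower bound says nothing for $r\ge\log Q$. It also does not transfer directly to networks, where a policy may bypass a random outcome by seeding an intermediate node.

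## 3 Our Solution

### 3.1 Algorithmic Framework

The upper bound is attained by a policy that follows the sequential optimum with one seed and uses the rest of the batch myopically. It is not meant to be efficient.

**Algorithm 1.** Start with $A=\emptyset$, and repeat while $\eta_A>0$:

1. If $\eta_A<b$, seed any $\eta_A$ inactive nodes and stop.
2. Let $v$ be the first seed of an optimal sequential policy for $A$.
3. Let $S$ maximize $\Delta_A(S)$ subject to $|S|\le b-1$.
4. Seed $S\cup\{v\}$, observe the cascade, and update $A$.

**Theorem 3.1.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon$ such that every instance with $\mathrm{OPT}\ge c_\varepsilon b$ and $\lambda\ge c_\varepsilon$ satisfies
$$\mathrm{OPT}_b\le(1+\varepsilon)\,g(b,\lambda)\,\mathrm{OPT}.$$

The intuition is as follows. After $i$ rounds, about $\mathrm{OPT}-i$ sequential steps remain, so each myopic seed should remove a $1/(\mathrm{OPT}-i)$ fraction of the shortfall. After $r$ rounds, the shortfall has been multiplied by about $(1-r/\mathrm{OPT})^b$. This equals $1/\lambda$ when $br=g(b,\lambda)\,\mathrm{OPT}$.

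The difficulty is that the cascades within a batch may overlap. We must show that some batch avoids almost all of this overlap.

### 3.2 The Value of One Batch

For $\tau,\mu>0$, call a state $A$ *$(\tau,\mu)$-flat* if $\Delta_A(S)\le\tau|S|+\mu$ for all $S\subseteq V\setminus A$. In such a state, no single batch is profitable at a price of $\tau$ per seed and $\mu$ per round.

**Theorem 3.2.** For every $\varepsilon\in(0,1]$ there is $C_\varepsilon=O(\varepsilon^{-6})$, with $C_\varepsilon\ge1$, such that every $(\tau,\mu)$-flat state $A$ satisfies
$$\eta_A\le(1+\varepsilon)\,\tau\,\mathrm{OPT}(A)+C_\varepsilon\,\mu.$$

We prove this by lowering the price of a round in stages and exhausting the profitable batches at each stage. The next lemma controls one stage.

**Lemma 3.3.** Let $\delta\in(0,1]$. Suppose that a policy starts in a $(\tau,\mu)$-flat state, and that every batch $B$ it selects satisfies
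$$\Delta_A(B)>(1+\delta)\tau|B|+\mu/2$$
in the current state $A$. Then its expected total gain, until it stops, is $O(\delta^{-6}\mu)$.

### 3.3 Multi-Root Reverse Search

Lemma 3.3 uses a variant of the multi-root reverse reachable sets of [17]. Let the *root set* $K$ contain each node independently with probability $1-e^{-1/\eta}$. For every $U\subseteq V$,
$$(1-1/e)\min\{|U|,\eta\}\le\eta\Pr[K\cap U\ne\emptyset]\le\min\{|U|,\eta\}.\tag{1}$$

The *reverse search* starts with $R=K$. It repeatedly examines the first unexamined edge, in a fixed order, whose head is in $R$ and whose tail is not. If the edge is live, its tail joins $R$. The sequence of examined edges and their statuses is the *transcript*.

For $A$ disjoint from $K$, let $T^A$ and $R^A$ be the transcript and the final set when all edges with tails in $A$ are treated as blocked. The set $\mathrm{Reach}(S)$ below refers to the same realization without this blocking.

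**Lemma 3.4.** If $|A|\le\eta/2$, $S\subseteq V$ and $B\subseteq V\setminus A$, then
$$\Delta_A(B)\le\Delta(S\cup B)-\Delta(S)+9\eta\Pr\bigl[K\cap A=\emptyset,\ B\cap R^A\ne\emptyset,\ K\cap\mathrm{Reach}(S)\ne\emptyset\bigr].$$

The next lemma gives one score on transcripts that detects overlap with $S$ in every state. Because the score does not depend on the state, it can be summed over the rounds of a policy.

**Lemma 3.5.** Fix $K$ and $S$. Let $\mathcal H$ be the event $K\cap\mathrm{Reach}(S)\ne\emptyset$, and let $N=\Pr[\mathcal H]$. There is a function $Q\ge0$ on transcripts such that:

(a) $\mathbb E[Q(T^\emptyset)]\le2N$.

(b) For every $A$ disjoint from $K$, every $\xi\in(0,1]$ and every $q\in(0,\xi^2/9]$,
$$\Pr\bigl[\Pr[\mathcal H\mid T^A]\ge\xi\ \text{ and }\ Q(T^A)\le q\bigr]\le27Nq/\xi^3.$$

### 3.4 The Design of the Hard Networks

We now build a gadget on which Algorithm 1 is essentially optimal. It has three layers, called *selectors*, *relays* and *targets*. Its parameters are a small $\varepsilon$, a large real $\ell$, and the number $M$ of targets. Put $D=\lceil\ell^3\rceil$ and
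$$\alpha_0=1,\qquad\pi_j=\min\Bigl\{1,\frac1{D\ell\alpha_j}\Bigr\},\qquad\alpha_{j+1}=\alpha_j(1-\pi_j)^D.$$
Let $h$ be the first index with $\alpha_h=0$. We will see that $h\le(1+\varepsilon)\ell$.

**Selectors and relays.** The selectors are indexed by a rooted tree with depths $0,\dots,h-1$. The tree edges are not network edges, and selectors have no incoming edges.

Each selector owns $D^4$ relays and has an edge of probability $(1+\varepsilon)/D^3$ to each. A selector of depth below $h-1$ has one child for each set of $D$ of its relays. The *trail* $P(x)$ of a selector $x$ is the union of the sets that lead from the root to $x$. A relay $a$ inherits the depth and the trail $P(a)$ of its selector.

**Targets.** Each target is generated independently, once, when the network is built. Mark every relay of depth $j$ independently with probability $\pi_j$. A relay $a$ *covers* the target if $a$ is marked and no relay in $P(a)$ is marked. In that case, add an edge of probability 1 from $a$ to the target. Thus
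$$\Pr[a\text{ covers a random target}]=\pi_j\alpha_j\le\frac1{D\ell}.\tag{2}$$

A sequential policy can walk down the tree, each time moving to a child indexed by $D$ active relays. This covers every target. The next lemma limits what any other set of relays can do.

**Lemma 3.6.** Let $\mathcal A$ be a set of relays, and put $s(a)=|\mathcal A\cap P(a)|$. If $s(a)<D\ell-1$ for all $a\in\mathcal A$, then a random target is covered by no relay of $\mathcal A$ with probability at least
$$\prod_{a\in\mathcal A}\Bigl(1-\frac1{D\ell-s(a)}\Bigr).$$

### 3.5 Theoretical Analysis

A policy is unlikely to guess a trail before observing it. Hence a relay activated in round $i$ typically has $s(a)<Di$. By Lemma 3.6, a seed of round $i$ is then worth about $1/(\ell-i)$ on the logarithmic scale, which is the rate of Algorithm 1.

**Theorem 3.7.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon$ with the following property. Let $b,\eta$ be positive integers, and let $k$ satisfy
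$$k\ge c_\varepsilon b\qquad\text{and}\qquad\eta/k\ge(k/b)^{c_\varepsilon}.$$
Then some three-layer acyclic network with threshold $\eta$ has
$$|\mathrm{OPT}-k|\le\varepsilon k\qquad\text{and}\qquad\mathrm{OPT}_b\ge(1-\varepsilon)\,g(b,\eta/k)\,k.$$
It has at most $\eta\exp\bigl(((k/b)\ln\eta)^6\bigr)$ nodes.

**Remark.** In this range, Theorems 3.1 and 3.7 determine the gap left open in [17] up to a factor $1+O(\varepsilon)$. The networks have size quasi-polynomial in $\eta$ whenever $k/b$ is polylogarithmic in $\eta$.

## 4 Extensions

### 4.1 Polynomial-Time Batches

Algorithm 1 needs an optimal sequential policy. For large batches, this is unnecessary. Let *batched greedy* build each batch one node at a time, always adding an inactive node of largest estimated marginal truncated spread. Once $\eta_A<b$, it finishes with arbitrary inactive nodes.

**Theorem 4.1.** Let $b\le\eta$ and $\varepsilon\in(0,1)$, and put $\lambda'=\eta/\max\{\mathrm{OPT},b\}\le\lambda$.

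(a) Batched greedy can be run in time polynomial in $n$ and $1/\varepsilon$ with expected cost at most
$$(1+\varepsilon)(1+\ln\lambda')\bigl(\mathrm{OPT}+O(\varepsilon^{-6})\,b\bigr).$$

(b) Suppose that a policy always seeds $b$ inactive nodes (all of them, if fewer remain), with expected gain at least $\alpha\in(0,1]$ times that of the best batch. Then its expected cost is $O(\alpha^{-1}(1+\ln\lambda')(\mathrm{OPT}+b))$.

Lemma 4.1 of [17] states that the batches of ASTI-$b$ satisfy the hypothesis of (b), with constant $\alpha$ for a fixed error parameter. Given that lemma, (b) improves their ratio from $O(\log^2\eta)$ to $O(\log\eta)$. It also replaces their benchmark $\mathrm{OPT}_b$ by $\max\{\mathrm{OPT},b\}$.

In the range of Theorem 3.7, when $b\gg\ln\lambda$, the leading factor in (a) is asymptotically optimal without any complexity assumption.

**Corollary 4.2.** For all $1\le b\le\eta$, the supremum of $\mathrm{OPT}_b/\max\{\mathrm{OPT},b\}$ over networks with threshold $\eta$ is
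$$\Theta\bigl(\min\{b,\ 1+\ln(\eta/b)\}\bigr).$$

### 4.2 Long Campaigns on Networks of Polynomial Size

The gadget of Section 3.4 stores a complete decision tree, so its depth is at most logarithmic in $n$. One might hope that longer campaigns can always be parallelized. The next theorem rules this out.

**Theorem 4.3.** For every integer $b\ge2$ and $\varepsilon\in(0,1)$, there is $a>0$ and there are arbitrarily large three-layer acyclic networks, with thresholds, such that
$$\mathrm{OPT}\ge n^a\qquad\text{and}\qquad\mathrm{OPT}_b\ge(1-\varepsilon)\,b\cdot\mathrm{OPT}.$$

The construction replaces the tree by a sparse acyclic graph that keeps a long path after small deletions. A selector records only the outcomes at its in-neighbors. The targets test consistency along paths of constant length.

## 5 Additional Related Work

Batched adaptive submodular optimization was studied by Chen and Krause [6], and the adaptivity gap for maximization with independent items by Asadpour and Nazerzadeh [4]. For influence maximization on directed networks, de Azevedo and Hennebelle [8] prove an adaptivity gap of $O(\log n/\log\log n)$. Their proof seeds batches until no influential node remains, and the stages in Theorem 3.2 follow this depletion idea.

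The martingale of a cluster exploration, used in Lemma 3.5, is a classical tool in percolation [2, 14]. The factor $1+\ln\lambda$ arises as in the greedy analyses of Wolsey [19] and Esfandiari et al. [10].

A tree in which each random outcome names the next useful item also underlies the lower bound of Agarwal, Assadi and Khanna [1]. The graph in Theorem 4.3 is a version of the depth-robust graphs of Erdős, Graham and Szemerédi [9], and our path argument follows theirs and that of [3]. Mahmoody, Moran and Vadhan [16] use random labels on such graphs to force sequential work.

## 6 Conclusion

In the range of Theorem 3.7, the worst-case price of batching under independent cascades is asymptotically $b(1-(\mathrm{OPT}/\eta)^{1/b})$. For large batches, a polynomial-time greedy policy attains it. For each fixed batch size, some networks of polynomial size allow almost no speedup.

We do not know whether the formula remains tight on networks of polynomial size when $b$ grows. Our upper bounds also do not cover the linear threshold model, where feedback can increase the influence of a node [5].

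## A Concentration Bounds

We use the following standard facts.

- **Chernoff.** Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le\nu$, then $\Pr[X\ge\nu+t]\le e^{-t^2/(2\nu+t)}$. If $\mathbb EX=\nu$, then $\Pr[X\le\nu-t]\le e^{-t^2/(2\nu)}$.
- **Hoeffding.** The average of $T$ independent samples in $[0,\eta]$ differs from its mean by more than $t$ with probability at most $2e^{-2Tt^2/\eta^2}$.
- **Martingales.** A nonnegative martingale started at $N$ reaches $y$ with probability at most $N/y$. From any stopping time, a martingale rises by $y$ while accumulating conditional variance at most $q$ with probability at most $q/y^2$.
- **Harris.** Increasing events of independent bits are positively correlated.

## B Proofs

Where convenient, we take $\varepsilon$ small and prove a statement with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling gives the stated form.

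### Proof of Lemma 2.2

Part (a) holds in each realization, since a capped coverage function is monotone and submodular, and deleting nodes only shrinks reachable sets.

For (b), an optimal policy has total gain $\eta_A$. By (a), each of its seeds has conditional expected gain at most $\max_v\Delta_A(\{v\})$.

For (c), after the batch, simulate an optimal sequential policy for $A$. Pay for a requested seed only if it is still inactive. The feedback available to us always includes the feedback that the simulated policy would receive. Conditional on the feedback of the batch, this is a valid sequential policy for $A'$. Its cost is at most that of the simulated policy, and at least one less if the first request lies in the batch. ∎

### Proof of Lemma 3.4

Fix a realization and put $d=\eta_A\ge\eta/2$. Let $U$ be the set reached from $B$ in $G-A$, and let $X=\mathrm{Reach}(S)\setminus A$. Write $\bar u=\min\{|U|,d\}$ and $\bar x=\min\{|X|,d\}$, so that $\Delta_A(B)=\mathbb E\bar u$.

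We have $\mathrm{Reach}(S)\subseteq A\cup X$ and $U\subseteq\mathrm{Reach}(B)$. By submodularity of $\min\{|\cdot|,\eta\}$, adding $B$ to $S$ increases the truncated spread by at least
$$\min\{|U\cup X|,d\}-\bar x=\bar u-\sigma,\qquad\text{where }\sigma=\bar u+\bar x-\min\{|U\cup X|,d\}.$$

Let $p$ be the probability, over $K$ alone, that $K$ meets both $U$ and $X$. There are two cases.

- If $|U\cup X|\le d$, then $\sigma=|U\cap X|$, and (1) gives $\eta p\ge(1-1/e)\sigma$.
- Otherwise $\sigma=\bar u+\bar x-d\le\bar u\bar x/d$. Harris's inequality and (1) give $\eta p\ge(1-1/e)^2\bar u\bar x/\eta\ge(1-1/e)^2\sigma/2$.

The event $K\cap A=\emptyset$ is independent of $K\setminus A$ and has probability at least $e^{-1/2}$. Since $2e^{1/2}(1-1/e)^{-2}<9$,
$$\sigma\le9\eta\Pr\nolimits_K[K\cap A=\emptyset,\ K\cap U\ne\emptyset,\ K\cap X\ne\emptyset].$$
When $K\cap A=\emptyset$, the set $K$ meets $U$ exactly when $B$ meets $R^A$. Averaging over realizations completes the proof. ∎

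### Proof of Lemma 3.5

Consider a transcript whose $j$-th edge $e_j$ has probability $p_j$ and recorded status $\omega_j\in\{0,1\}$. An edge is *pivotal* if its status decides $\mathcal H$. Let $a_j$ be the probability that $e_j$ is pivotal when $e_1,\dots,e_{j-1}$ are set to their recorded statuses and the other edges are random. Define
$$Q=N^2+\sum_ja_j^2\bigl[(\omega_j-p_j)^2+p_j(1-p_j)\bigr].$$

**(a)** Along $T^\emptyset$, the conditional probability of $\mathcal H$ is a martingale with increments $a_j(\omega_j-p_j)$. It starts at $N$ and ends at the indicator of $\mathcal H$. Hence $\mathbb EQ=N^2+2N(1-N)\le2N$.

**(b)** Let $Y_j$ be the probability of $\mathcal H$ given the first $j$ steps of $T^A$. This is a nonnegative martingale with $Y_0=N$. A step whose edge has its tail in $A$ reveals nothing. Any other step has increment $\tilde a_j(\omega_j-p_j)$. Here $\tilde a_j$ is defined like $a_j$, except that the examined edges with tails in $A$ remain random.

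We claim that $\tilde a_j\le a_j$. Let $R$ be the current set of the search and let $e_j=(w,u)$. Every node of $R$ reaches $K$ by recorded live edges, none of which has its tail in $A$.

Take a configuration counted by $\tilde a_j$. With $e_j$ blocked, $S$ reaches $w$ but not $K$. So $S$ reaches no node of $R$, and its path to $w$ uses no edge with head in $R$.

Now block the examined edges with tails in $A$. Their heads lie in $R$, so the path from $S$ to $w$ survives. The path from $u$ to $K$ survives too, and no new path appears. Thus $e_j$ stays pivotal. The modified configuration has the distribution used to define $a_j$, which proves the claim.

Consequently, when $Q(T^A)\le q$, we have $N\le\sqrt q\le\xi/3$, every jump of $Y$ is at most $\xi/3$, and the total conditional variance of $Y$ is at most $q$. If $Y$ also ends at or above $\xi$, then two things happen:

1. $Y$ reaches $\xi/3$, and at the first such time it is at most $2\xi/3$. This has probability at most $3N/\xi$.
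2. $Y$ then rises by $\xi/3$ with conditional variance at most $q$. This has conditional probability at most $9q/\xi^2$.

The product is $27Nq/\xi^3$. ∎

### Proof of Lemma 3.3

Passing to the residual instance, assume that the policy starts at $\emptyset$ and that $\eta\ge1$. Put $\tau'=(1+\delta/2)\tau$, and let $S$ maximize $\Delta(S)-\tau'|S|$. Then
$$\Delta(S\cup B)-\Delta(S)\le\tau'|B|\quad\text{for all }B.$$
Moreover, $\tau'|S|\le\Delta(S)\le\tau|S|+\mu$, which gives $\Delta(S)\le3\mu/\delta$.

For each $K$, take $N$ and $Q$ from Lemma 3.5. By (1),
$$\eta\,\mathbb E_K[N]\le\Delta(S)\le3\mu/\delta.\tag{3}$$
Set $\xi=\delta/144$ and $q=\delta\xi^3/2916$.

**One round.** Suppose that the policy selects $B$ in a state $A$ with $|A|\le\eta/2$. Define
$$\theta(A,B)=\Pr[K\cap A=\emptyset,\ B\cap R^A\ne\emptyset,\ Q(T^A)>q].$$
For fixed $K$ disjoint from $A$, the event $B\cap R^A\ne\emptyset$ is determined by $T^A$. Conditioning on $T^A$ and applying Lemma 3.5(b) gives
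$$\Pr[B\cap R^A\ne\emptyset,\ \mathcal H]\le\xi\Pr[B\cap R^A\ne\emptyset]+\Pr[B\cap R^A\ne\emptyset,\ Q(T^A)>q]+27Nq/\xi^3.$$
By (1) and $\eta\le2\eta_A$, we have $\eta\Pr[K\cap A=\emptyset,\ B\cap R^A\ne\emptyset]\le2\Delta_A(B)$. Lemma 3.4 and (3) therefore yield
$$\Delta_A(B)\le\tau'|B|+\frac\delta8\Delta_A(B)+9\eta\,\theta(A,B)+\frac\mu4.$$

The ratio $(1+\delta/2)/(1+\delta)$ lies in $[3/4,\,1-\delta/4]$. So the hypothesis on $B$ implies $\tau'|B|+\mu/4\le(1-\delta/4)\Delta_A(B)$. Hence
$$\Delta_A(B)\le\frac{72\eta}\delta\,\theta(A,B).\tag{4}$$

**All rounds.** Run the policy with $K$ drawn independently. Let $T^*$ be the transcript of the unrestricted reverse search in the actual realization.

Condition on $K$ and on a history with state $A$ disjoint from $K$. All edges from $A$ to $V\setminus A$ are blocked, so the search never enters $A$, and $T^*$ is distributed as $T^A$. Thus, given the history, $\theta(A,B)$ is the probability that this round is the first to activate a root and that $Q(T^*)>q$.

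These events are disjoint for different rounds. By Markov's inequality, Lemma 3.5(a) and (3), the expected sum of $\theta$ over the rounds is at most
$$\Pr[Q(T^*)>q]\le\frac{6\mu}{\delta\eta q}.$$
By (4), the rounds that start with $|A|\le\eta/2$ have expected total gain at most $432\mu/(\delta^2q)=O(\delta^{-6}\mu)$. If any other round occurs, these rounds have already gained more than $\eta/2$. So the total gain is at most twice theirs. ∎

### Proof of Theorem 3.2

Put
$$\delta_j=\frac{\varepsilon}{4(j+1)^2},\qquad\mu_j=2^{-j}\mu,\qquad\tau_0=\tau,\qquad\tau_{j+1}=(1+\delta_j)\tau_j.$$
Then $\tau_j\le e^{\pi^2\varepsilon/24}\tau\le(1+\varepsilon)\tau$ for all $j$.

Stage $j$ starts in a $(\tau_j,\mu_j)$-flat state. As long as the state is not $(\tau_{j+1},\mu_{j+1})$-flat, it seeds a set that violates this condition. The stage ends, because each round activates a node and a state with no shortfall is flat.

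By Lemma 3.3, the expected gain of all stages together is
$$O\Bigl(\sum_j\delta_j^{-6}2^{-j}\mu\Bigr)=O(\varepsilon^{-6}\mu).$$

Let $A_J$ be the state after $J$ stages. Every single node has expected gain at most $\tau_J+\mu_J$ there. Lemma 2.2(b) and (c) give $\mathbb E[\eta_{A_J}]\le(\tau_J+\mu_J)\mathrm{OPT}(A)$. Add the two bounds and let $J\to\infty$. ∎

### A potential for counting rounds

**Lemma B.1.** Fix $C\ge1$ and $\gamma>0$. Put $w(A)=\mathrm{OPT}(A)+Cb$ and $u(A)=\eta_A/w(A)$. Suppose that a policy finishes in one round when $\eta_A<b$, and otherwise has expected gain at least $\gamma\max\{u(A),1\}$.

(a) Its expected number of rounds is at most $1+w(\emptyset)\bigl(1+\ln\max\{u(\emptyset),1\}\bigr)/\gamma$.

(b) Suppose also that $\gamma>1$, and that every batch with $\eta_A\ge b$ contains the first seed of an optimal sequential policy. Then the expected number of rounds is at most $1+w(\emptyset)\bigl(1-(e\lambda)^{-1/(\gamma-1)}\bigr)$.

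*Proof.* Let $\varphi(u)=u/\gamma$ for $0\le u\le1$. For $u\ge1$, let
$$\varphi(u)=\frac{1+\ln u}\gamma\ \text{ in case (a)},\qquad\varphi(u)=1-\Bigl(1-\frac1\gamma\Bigr)u^{-1/(\gamma-1)}\ \text{ in case (b)}.$$
In both cases, $\varphi$ is nonnegative, increasing, concave and continuously differentiable. So $F(w,d)=w\varphi(d/w)$ is jointly concave, with partial derivatives
$$F_w=\varphi(u)-u\varphi'(u)\ge0,\qquad F_d=\varphi'(u)\ge0,\qquad\text{where }u=d/w.$$

Consider a round with $\eta_A\ge b$. By concavity and Lemma 2.2(c), the expected decrease of $F(w(A),\eta_A)$ is at least $\gamma\max\{u,1\}\varphi'(u)$. In case (a), this equals 1.

In case (b), we may add $F_w$. For $u\le1$, the sum is $1+0$. For $u\ge1$, it is $u^{-1/(\gamma-1)}+(1-u^{-1/(\gamma-1)})=1$.

So the expected number of such rounds is at most $w(\emptyset)\varphi(u(\emptyset))$. This gives (a). For (b), use $u(\emptyset)\le\lambda$ and $1-1/\gamma\ge e^{-1/(\gamma-1)}$. ∎

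### Proof of Theorem 3.1

Let $\varepsilon\le1/10$. If $b\le1/\varepsilon$, then $\lambda^{-1/b}\le\varepsilon$ for large $c_\varepsilon$. The bound $\mathrm{OPT}_b\le b\cdot\mathrm{OPT}$ then suffices.

Now let $b>1/\varepsilon$. In a state with $\eta_A\ge b$, let $\Delta^*\ge b-1$ be the value of the set chosen in Step 3. By subadditivity, the state is $(\Delta^*/(b-1),\Delta^*)$-flat. Theorem 3.2 gives
$$\eta_A\le\frac{(1+\varepsilon)\Delta^*}{b-1}\bigl(\mathrm{OPT}(A)+C_\varepsilon b\bigr).$$
So Lemma B.1(b) applies to Algorithm 1 with $C=C_\varepsilon$ and $\gamma=(b-1)/(1+\varepsilon)$.

We have $\gamma-1\ge(1-4\varepsilon)b$. For large $c_\varepsilon$, we also have $\ln(e\lambda)\le(1+\varepsilon)\ln\lambda$ and $C_\varepsilon b\le\varepsilon\,\mathrm{OPT}$. Using $1-e^{-sy}\le s(1-e^{-y})$ for $s\ge1$ and $y\ge0$, we obtain
$$\mathrm{OPT}_b\le b+\frac{(1+\varepsilon)^2}{1-4\varepsilon}\,g(b,\lambda)\,\mathrm{OPT}.$$
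Finally, $g(b,\lambda)\ge g(1,\lambda)\ge1/2$, so the additive term $b$ is at most $\varepsilon g(b,\lambda)\,\mathrm{OPT}$ for large $c_\varepsilon$. ∎

### Proof of Lemma 3.6

Order $\mathcal A$ by nondecreasing depth. Fix $a\in\mathcal A$, of depth $j$. Let $\mathcal U$ be the event that no earlier relay of $\mathcal A$ covers the target. By induction along the order, it suffices to show that
$$\Pr[a\text{ covers}\mid\mathcal U]\le\frac1{D\ell-s(a)}.$$

Let $\mathcal O$ be the event that no relay in $P(a)$ is marked. Neither $\mathcal U$ nor $\mathcal O$ depends on the mark of $a$. By (2),
$$\Pr[a\text{ covers},\ \mathcal U]=\pi_j\alpha_j\Pr[\mathcal U\mid\mathcal O]\le\frac{\Pr[\mathcal U\mid\mathcal O]}{D\ell}.\tag{5}$$

List $P(a)$ by depth, placing the members of $\mathcal A$ first within each depth. For $c\in P(a)$, let $\mathcal F_c$ be the event that $c$ is the first marked relay in this list. These events and $\mathcal O$ partition the sample space. The event $\mathcal F_c$ implies that $c$ covers the target, so $\Pr[\mathcal F_c]\le1/(D\ell)$.

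We claim that $\Pr[\mathcal U\mid\mathcal F_c]\ge\Pr[\mathcal U\mid\mathcal O]$ for $c\notin\mathcal A$. Sample the marks conditional on $\mathcal O$. Then mark $c$ and resample the later relays of the list. The result has the conditional distribution given $\mathcal F_c$, and marks have only been added.

A relay can start to cover the target only if its own mark was added. A member of $\mathcal A$ whose mark was added comes after $c$ in the list, so it is strictly deeper than $c$. Its trail contains $c$, and so it does not cover the target. Hence $\mathcal U$ is preserved, which proves the claim.

Summing over $\mathcal O$ and the events $\mathcal F_c$ with $c\notin\mathcal A$ gives
$$\Pr[\mathcal U]\ge\Bigl(1-\frac{s(a)}{D\ell}\Bigr)\Pr[\mathcal U\mid\mathcal O].$$
Combining this with (5) completes the proof. ∎

### Proof of Theorem 3.7

Let $\varepsilon\le1/20$. In this proof, write $\lambda=\eta/k$ and $L=\ln\lambda$.

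**Parameters.** Put
$$m=\max\{1,\lfloor\varepsilon b/L\rfloor\},\qquad b'=b/m,\qquad\ell=k/m,\qquad M=\lceil\eta/m\rceil\ge\lambda\ell.$$
The network consists of $m$ disjoint copies of the gadget with these parameters.

We have $1\le b'\le2L/\varepsilon$, and $b'\ge L/\varepsilon$ if $m>1$. Also, $\ell=(k/b)b'\ge c_\varepsilon b'$ and $\ell\le2\lambda^{1/c_\varepsilon}L/\varepsilon$. By taking $c_\varepsilon$ large, we may therefore assume that $\ell$ is large in terms of $\varepsilon$ and that
$$\lambda^\varepsilon\ge\ell^{12}.$$

To bound the height, put $y_j=\ell\alpha_j$. While $\pi_j<1$, we have $y_j>1/D$ and
$$y_{j+1}\le y_je^{-1/y_j}\le y_j-\frac{y_j}{y_j+1}.$$
So $y_j+\ln y_j$ drops by at least $1/y_j+y_j/(y_j+1)\ge1$ in each such step. Hence $h\le\ell+\ln(\ell D)+2\le(1+\varepsilon)\ell$.

A copy therefore has at most $2D^{4Dh+4}\le e^{\ell^5}$ selectors and relays. Since $\ell\le2(k/b)L/\varepsilon$, the stated bound on $n$ follows.

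**Fixing the targets.** We choose the $M$ targets of the gadget so that two properties hold.

- **(P1)** Each relay covers at most $(1+\varepsilon)M/(D\ell)$ targets.
- **(P2)** If a set of at most $\ell^6$ relays misses a random target with probability at least $\lambda^{\varepsilon-1}$, then it misses at least $\ell^{13}/2$ of the chosen targets.

For (P1), we have $M/(D\ell)\ge\ell^8$, so each relay fails with probability at most $e^{-\varepsilon^2\ell^8/3}$. For (P2), the expected number of missed targets is at least $\ell\lambda^\varepsilon\ge\ell^{13}$. Each of the at most $e^{2\ell^{11}}$ sets thus fails with probability at most $e^{-\ell^{13}/8}$. By a union bound, a valid choice exists.

**Sequential cost.** In each copy, start at the root and seed the current selector. If fewer than $D$ of its relays are active, seed more of them directly. Choose $D$ active relays, and move to the corresponding child if there is one.

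Each level costs at most $1+De^{-\varepsilon^2D/4}\le1+\varepsilon$ in expectation. Every target is covered at the first level where a chosen relay is marked, and such a level exists because $\pi_{h-1}=1$. Thus $\mathrm{OPT}\le(1+\varepsilon)^2k$.

By (P1), every node has expected spread at most $1+(1+\varepsilon)D+(1+\varepsilon)^2(\lambda+1)\le(1+4\varepsilon)\lambda$. Lemma 2.2(b) gives $\mathrm{OPT}\ge k/(1+4\varepsilon)$.

**Light copies.** Put $\rho=1-e^{-L/b'}$ and $r=\lfloor(1-6\varepsilon)\ell\rho\rfloor-1$. Since $\ell\rho=(k/b)\,g(b',\lambda)\ge c_\varepsilon/2$, we have $r\ge(1-7\varepsilon)\ell\rho$.

Run any $b$-batched policy for $r$ rounds. It uses at most $b\ell\le m\ell^2$ seeds. Give a seed of round $i$ the weight $1/(\ell-i)$. By convexity of $y\mapsto-\ln(1-y)$, the total weight is at most
$$-b\ln\Bigl(1-\frac{r+1}\ell\Bigr)\le-(1-6\varepsilon)\,b\ln(1-\rho)=(1-6\varepsilon)Lm.$$
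Call a copy *light* if its seeds weigh at most $(1-3\varepsilon)L$. At least $3\varepsilon m$ copies are light.

A light copy receives at most $\ell^2$ seeds. This is immediate if $m=1$. If $m>1$, it follows because each seed weighs at least $1/\ell$ and $L\le\ell$.

**Accidents.** A selector is *touched* when it or one of its relays is seeded. A selector $y$, first seeded in round $i$, has an *accident* if either of the following holds:

1. It has more than $(1+2\varepsilon)D$ live edges.
2. Its copy has received at most $\ell^2$ seeds through round $i$, and a live edge of $y$ enters the trail of a selector touched in round $i$ or earlier.

The edges of $y$ are unobserved when the batch is chosen, and each trail contains at most $D$ relays of $y$. So an accident has conditional probability at most
$$e^{-\varepsilon^2D/5}+\ell^2D\cdot\frac{1+\varepsilon}{D^3}\le\frac3{\ell^4}.$$
The expected number of accidents is therefore at most $3m/\ell^2$. The expected number of active relays is at most $2Dm\ell^2$.

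By Markov's inequality, with probability at least $1-2\varepsilon$ there are at most $\varepsilon m$ accidents and at most $m\ell^6$ active relays. Assume that this happens. Then at least $2\varepsilon m$ light copies have no accident.

**Coverage of such a copy.** Let $\mathcal A$ be its set of active relays, so that $|\mathcal A|\le2D\ell^2\le\ell^6$. Charge each $a\in\mathcal A$ to a seed that activated it. A seed is charged at most $(1+2\varepsilon)D$ times.

Suppose that $a$ belongs to the selector $x$ and is charged to a seed of round $i$. At most $\ell^2$ relays of $P(a)$ were seeded directly. Every other active relay of $P(a)$ is the head of a live edge from a seeded ancestor of $x$.

List these ancestors by depth as $y_1,\dots,y_t$. A live edge of each one enters the trails of all later ones and of $x$. Since there is no accident, they were first seeded in strictly increasing rounds, all before round $i$. Hence $t\le i-1$ and
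$$s(a)+1\le(i-1)D+\ell^2+1\le iD.$$

Apply Lemma 3.6 and the inequality $1-1/z\ge e^{-1/(z-1)}$. The factor for $a$ is at least $\exp\bigl(-1/(D(\ell-i))\bigr)$. So $\mathcal A$ misses a random target with probability at least
$$\exp\bigl(-(1+2\varepsilon)(1-3\varepsilon)L\bigr)\ge\lambda^{\varepsilon-1}.$$
By (P2), it misses at least $\ell^{13}/2$ targets.

**Batched cost.** Counting covered targets, seeds and active relays, the number of active nodes is at most
$$(\eta+m-\varepsilon m\ell^{13})+m\ell^2+m\ell^6<\eta.$$
So with probability at least $1-2\varepsilon$, the policy has not finished after $r$ rounds. Therefore
$$\mathrm{OPT}_b\ge(1-2\varepsilon)\,br\ge(1-9\varepsilon)\,g(b',\lambda)\,k.$$
If $m=1$, then $b'=b$. Otherwise $b'\ge L/\varepsilon$, and $g(b',\lambda)\ge(1-\varepsilon/2)L\ge(1-\varepsilon/2)g(b,\lambda)$. ∎

### Proof of Theorem 4.1

**(a)** Consider a state with $\eta_A\ge b$. Estimate each of the at most $nb$ required values of $\Delta_A$ from $\lceil8\eta^2\varepsilon^{-2}\ln(2nb/\varepsilon)\rceil$ fresh simulations. With probability at least $1-\varepsilon$, all errors are at most $\varepsilon/4$.

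In that event, each added node has marginal gain within $\varepsilon/2$ of the best. The final batch $B$ always has $\Delta_A(B)\ge b$. By submodularity, the marginal gain of any node on top of $B$ is then at most
$$\Delta_A(B)/b+\varepsilon/2\le(1+\varepsilon)\Delta_A(B)/b.$$
So the state is $\bigl((1+\varepsilon)\Delta_A(B)/b,\ \Delta_A(B)\bigr)$-flat. Theorem 3.2 gives $\Delta_A(B)\ge b\,u(A)/(1+\varepsilon)^2$, where $C=C_\varepsilon$.

Lemma B.1(a) now applies with $\gamma=(1-\varepsilon)b/(1+\varepsilon)^2$. Since $u(\emptyset)\le\lambda'$, multiplying by $b$ gives the bound. There are at most $\eta$ rounds, so the total time is polynomial.

**(b)** If the best batch has value $\Delta^*$, then the state is $(\Delta^*/b,\Delta^*)$-flat. Theorem 3.2 with $\varepsilon=1$ gives $\Delta^*\ge b\,u(A)/2$, where $C=C_1$. Apply Lemma B.1(a) with $\gamma=\alpha b/2$. ∎

### Proof of Corollary 4.2

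The upper bound follows from Theorem 4.1(a) and $\mathrm{OPT}_b\le b\cdot\mathrm{OPT}$.

For the lower bound, let $c=c_{1/2}$ be the constant of Theorem 3.7. If $\eta/b\ge c^{c+1}$, apply that theorem with $k=cb$, and use $g(b,\lambda)\ge(1-1/e)\min\{b,\ln\lambda\}$. Otherwise the claimed order is constant, and the ratio is always at least 1. ∎

### Proof of Theorem 4.3

Let $\varepsilon\le1/400$. Fix $\Lambda=\lceil b/\varepsilon\rceil$, $\ell=\lceil\Lambda/\varepsilon\rceil$, and an integer $D>\Lambda$ with $De^{-D/4}\le\varepsilon$. Let $q$ be a sufficiently large integer constant, and let $k$ be a large power of two.

**The auxiliary graph.** The graph $H$ has vertices $0,\dots,k-1$. The *block* of scale $s$ and index $i$ is $[i2^s,(i+1)2^s)$.

Take any two blocks $I<J$ of scale $s$ whose indices differ by at most 10. Add 100 perfect matchings directed from $I$ to $J$, and call their edges *scale-$s$ edges*. Choose the matchings so that any two subsets containing at least an eighth of $I$ and of $J$ are joined by an edge. Random matchings have this property with positive probability, since $4\cdot(7/8)^{100/8}<1$.

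The graph $H$ is acyclic and has in-degree $O(\log k)$. Each vertex has at most 1000 out-edges of each scale.

**The network.** For each vertex $v$, and each map $z$ assigning a $D$-subset $z(u)\subseteq[q]$ to every in-neighbor $u$ of $v$, create a selector $(v,z)$. It has relays $(v,z,a)$ with *indices* $a\in[q]$, and an edge of probability $2D/q$ to each.

A *test* consists of a path $v_0,\dots,v_j$ in $H$ with $0\le j\le\ell$, together with sets $Y_0,\dots,Y_j\subseteq[q]$ such that $Y_j=\emptyset$. A selector $(v_i,z)$ is *admissible* for the test if $i=0$ or $z(v_{i-1})\subseteq Y_{i-1}$. Its relay $(v_i,z,a)$ *passes* the test if the selector is admissible and $a\notin Y_i$.

Each test has $bk(q+2)$ targets, each with an edge of probability 1 from every relay that passes the test. Let $\eta$ be the total number of targets. Then $n=k^{O(1)}$, with the exponent depending on $b$ and $\varepsilon$.

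**Sequential cost.** Process the vertices in increasing order. At $v$, seed the selector $(v,z)$ with $z(u)=Z_u$ for every in-neighbor $u$. Seed further relays of this selector if fewer than $D$ are active, and let $Z_v$ consist of the indices of $D$ active relays.

For any test, take the first $i$ with $Z_{v_i}\not\subseteq Y_i$. An active relay at $v_i$ then passes the test. So all targets become active, and $\mathrm{OPT}\le(1+De^{-D/4})k\le(1+\varepsilon)k$.

**Heavy vertices and guessed edges.** Run a $b$-batched policy until it finishes, or for $k$ rounds if it takes longer. A seed is *at $v$* if it is a selector $(v,z)$ or one of its relays. Such a seed *touches* $(v,z)$. Call $v$ *heavy* if more than $\Lambda$ seeds are at $v$. At most $\varepsilon k$ vertices are heavy.

Consider only the first $\Lambda$ seeds at each vertex. Call an edge $u\to v$ *guessed* if a selector at $u$, when first seeded, has a live edge to a relay whose index lies in $z(u)$, for some $(v,z)$ touched in the same or an earlier round.

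Reveal the edges of the seeded selectors one selector at a time. Each selector creates a guessed scale-$s$ edge with conditional probability at most $\beta=2000\Lambda D^2/q$.

Call a block of scale $s$ *faulty* if more than an eighth of its vertices have a guessed scale-$s$ out-edge. At most $\Lambda2^s$ selectors are relevant to the block, so it is faulty with probability at most $(2^\Lambda\beta^{1/8})^{2^s}$. For large $q$, the sum of these bounds over $s$ is at most $\varepsilon^2$. With probability at least $1-\varepsilon$, the faulty blocks therefore contain at most $\varepsilon k$ vertices.

Assume that this happens and that the policy finishes in $r\le k$ rounds. We show that $r\ge(1-192\varepsilon)k$. Obtain $H'$ from $H$ by deleting the heavy vertices, the vertices of faulty blocks, and the guessed edges.

**Short paths are seeded in order.** At most $bk(q+1)$ active nodes are seeds or relays. Since the threshold is reached, every test must be passed by an active relay.

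Take a path $v_0,\dots,v_j$ in $H'$ with $j\le\ell$. For $i<j$, define $Y_i$ inductively as the set of indices of the active relays of admissible selectors at $v_i$. No active relay at $v_0,\dots,v_{j-1}$ passes the resulting test. So some admissible selector at $v_j$ was touched.

Suppose that an admissible selector $(v_i,z)$ with $i\ge1$ was touched. Then $z(v_{i-1})\subseteq Y_{i-1}$. This set has $D>\Lambda$ indices, while at most $\Lambda$ relays at $v_{i-1}$ were seeded directly. So one of these indices belongs to a relay reached by a live edge from a seeded admissible selector at $v_{i-1}$. The edge $v_{i-1}\to v_i$ is not guessed, so that selector was seeded strictly before every touch of $(v_i,z)$.

By backward induction, there are seeds at $v_0,\dots,v_j$ in strictly increasing rounds.

**Long paths need many rounds.** For such a path $P$, let $t(P)$ be the earliest round in which such a sequence can end. Extending $P$ by an edge, up to length $\ell$, strictly increases $t$. For $j\le\ell$, let $t_j(v)$ be the maximum of $t(P)$ over paths of $H'$ that have at most $j$ edges and end at $v$.

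The value $t_j(v)$ is nondecreasing in $j$ and is one of the at most $\Lambda$ rounds in which $v$ receives a seed. So for some $j<\ell$, at most $\Lambda k/\ell\le\varepsilon k$ vertices have $t_{j+1}(v)\ne t_j(v)$. Delete these vertices to obtain $H''$.

Every edge $u\to v$ of $H''$ satisfies $t_j(v)=t_{j+1}(v)>t_j(u)$. Hence every path of $H''$ has at most $r$ vertices.

**A long path survives.** Let $X$ be the set of all deleted vertices, so that $|X|\le3\varepsilon k$. Call a vertex *good* if $X$ has density at most $1/32$ in every interval containing it. A minimal cover of the other vertices by denser intervals uses each point at most twice. So at most $64|X|\le192\varepsilon k$ vertices are not good.

It suffices to join any two good vertices $x<y$ by a path in $H''$, since then a single path contains all good vertices. If $y-x\le10$, the scale-0 edge $x\to y$ works: the block $\{x\}$ is not faulty, so this edge is not guessed.

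Otherwise, let $s^*$ be the first scale with $\lfloor y/2^{s^*}\rfloor-\lfloor x/2^{s^*}\rfloor\le10$. This difference is at least 5. For $s\le s^*$, let $I_s$ and $J_s$ be the blocks of scale $s$ with indices $\lfloor x/2^s\rfloor+2$ and $\lfloor y/2^s\rfloor-2$.

By goodness, $X$ has density at most $3/32<1/8$ in each of these blocks. In particular, neither the blocks nor their halves are faulty. The halves of $I_{s+1}$ lie one to three blocks after $I_s$, and the halves of $J_{s+1}$ lie one to three blocks before $J_s$.

We claim that, in $H''$, the vertex $x$ reaches at least half of $I_s$ and at least half of $J_s$ reaches $y$. For $s=0$, use the scale-0 edges. The inductive step has two parts.

- At least $3/8$ of $I_s$ is reached and has no guessed scale-$s$ out-edge. This set has edges to all but an eighth of $I_{s+1}$. At most another eighth of $I_{s+1}$ lies in $X$.
- All but an eighth of $J_{s+1}$ has a scale-$s$ edge into the part of $J_s$ that reaches $y$. At most another eighth has a guessed scale-$s$ out-edge, and at most another eighth lies in $X$.

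Finally, $I_{s^*}$ lies one to six blocks before $J_{s^*}$. The matchings therefore contain an unguessed edge from the part of $I_{s^*}$ reached by $x$ to the part of $J_{s^*}$ that reaches $y$.

Thus, with probability at least $1-\varepsilon$, the policy needs at least $(1-192\varepsilon)k$ rounds. Hence
$$\mathrm{OPT}_b\ge(1-193\varepsilon)\,bk\ge(1-194\varepsilon)\,b\cdot\mathrm{OPT}.$$
Moreover, $\mathrm{OPT}\ge\mathrm{OPT}_b/b\ge k/2$, which is at least a fixed positive power of $n$ for large $k$. ∎
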